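\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Law}{\operatorname{Law}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Jad}{\mathcal{J}^{\mathrm{ad}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{The Hard-Constrained Risk-Sensitive Schr\"odinger Bridge Has Three Critical R\'enyi Orders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Schr\"odinger bridge has finite cost exactly when some coupling of its marginals has finite Kullback--Leibler (KL) divergence from the reference. We ask which targets remain reachable when the mean kinetic energy is replaced by its entropic risk with parameter $\theta\in(0,1)$ and the terminal law is still imposed exactly. For a Brownian reference, three R\'enyi orders appear. A finite divergence of order $(1+\sqrt\theta)^2/(1+2\sqrt\theta)$ is necessary. For $\theta<1/2$, any order above $(1-\theta)/(1-2\theta)$ suffices if the controller may randomise once, at time zero. For $\theta\le1/4$ and a point-mass start, the order $(1-\sqrt\theta)^2/(1-2\sqrt\theta)$ suffices for Markov feedback. These bounds hold in every dimension. All three orders are sharp already on the line, where we also compute the exact worst-case Markov value, from a point mass, over each R\'enyi ball of order above one. Consequently, for compactly supported marginals, Markov feedback reaches every bounded target density at finite risk if and only if $\theta\le1/4$, and randomised control does so if and only if $\theta<1/2$. The uniform law on one open subset of the line attains both thresholds.
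\end{abstract}

\section{Introduction}
\label{sec:intro}

In the classical Schr\"odinger bridge, feasibility has a simple description~\cite{leonard}. A target can be reached at finite mean energy precisely when a KL projection is finite. The class of controls is immaterial, because the optimal path law is Markov. This paper asks what becomes of these two facts when the kinetic energy $K$ is priced by $\frac1\theta\log\EE e^{\theta K}$. Which targets can be reached at finite risk, and does the answer depend on what the controller may remember?

The question is prompted by Behjoo~\cite{behjoo}, who distinguishes two values. The \emph{hard value} $\cJ_\theta$ is the least risk of a Markov feedback that meets both marginals. The \emph{fixed-point value} $J_\theta$ comes from tuning a terminal multiplier until the unconstrained optimiser meets the target. In the Gaussian examples of~\cite{behjoo}, $J_\theta$ blows up only when the initial law is unbounded; from a point mass it is finite for all $\theta<1$.

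We show that the target alone can make the hard value infinite. There is an open set $A\subset[0,3]$ whose uniform law no Markov feedback reaches at finite risk once $\theta>1/4$. Yet for every $\theta<1/2$ the same law is reached exactly, at finite risk, by the feedbacks of~\cite{behjoo} with the terminal multiplier \emph{drawn at random}. At $\theta=1/2$ no control reaches it at finite risk. The two thresholds are the poles of the last two of the orders
\begin{equation}
\label{eq:orders}
p_1=\frac{(1+\sqrt\theta)^2}{1+2\sqrt\theta},\quad
p_2=\frac{1-\theta}{1-2\theta},\quad
p_3=\frac{(1-\sqrt\theta)^2}{1-2\sqrt\theta}.
\end{equation}
We use $p_2$ for $\theta\le1/2$ and $p_3$ for $\theta\le1/4$, with the value $\infty$ at the endpoints.

\paragraph*{Contributions}
For a Brownian reference without potential we prove:
(i) dimension-free R\'enyi bounds, which for $\theta<1/2$ place the value over all adapted controls between two R\'enyi projections, the upper bound coming from an exact steering result for random multipliers (Section~\ref{sec:bounds});
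(ii) in dimension one, sharpness of all three orders and of the leading coefficients, and an exact formula for the worst Markov value over a R\'enyi ball (Section~\ref{sec:sharp}); and
(iii) the thresholds $1/4$ and $1/2$ for bounded densities with compact supports, endpoints included (Section~\ref{sec:bounded}).

\paragraph*{Related work}
Exponential criteria and their breakdown are classical for a free terminal law~\cite{jacobson,whittle}. Their links with R\'enyi divergence in~\cite{ito,kataoka} also leave the terminal law free. With both marginals fixed, \cite{behjoo} excludes KL representations of $J_\theta$ and sketches the same for $\cJ_\theta$ at small $\theta$, while Cherian, Isik and Halder~\cite{cherian} construct linear feedbacks between Gaussian marginals near $\theta=0$. Neither gives a finiteness criterion for general targets.

The H\"older estimates in Propositions~\ref{prop:lower} and~\ref{prop:classical} are adapted from the moment theory of stochastic exponentials~\cite{kazamaki,grig}, and we claim no novelty for that technique. That theory concerns a given drift, whereas the lower bounds of Section~\ref{sec:sharp} must hold for every drift with a given terminal law. Mixing policies to meet constraints is familiar from constrained decision processes~\cite{altman}, and our separation argument is in the style of Strassen~\cite{strassen}. For expected running costs, Markovian mimicking~\cite{gyongy} makes such mixing unnecessary. We know of no earlier occurrence of the order $p_2$, of the worst-case formula, or of the two thresholds for this problem.

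\section{Preliminaries: controls and confinement}
\label{sec:prelim}

Throughout, $\theta\in(0,1)$, $s:=\sqrt\theta$ and $\beta:=\theta/(1-\theta)$. We write $\gamma:=\cN(0,I_d)$, $\langle g,\mu\rangle:=\int g\,d\mu$, and $H_t$ for convolution with $\cN(0,tI_d)$.

\begin{definition}[Controls and values]
A \emph{control} consists of a filtered probability space, an $(\cF_t)$-Brownian motion $W$, an $\cF_0$-measurable $X_0$ and a progressively measurable $u$, with
\[
dX_t=u_t\,dt+dW_t,\qquad K_t:=\tfrac12\int_0^t\|u_r\|^2dr,
\]
such that $K:=K_1$ is integrable. It is \emph{Markov} if $u_t=u(t,X_t)$ for a Borel function $u$. The infimum of $\frac1\theta\log\EE e^{\theta K}$ subject to $X_0\sim\mu_0$, $X_1\sim\mu_1$ is denoted by $\cJ_\theta(\mu_0\to\mu_1)$ over Markov controls and by $\Jad_\theta(\mu_0\to\mu_1)$ over all controls.
\end{definition}

Thus $\cJ_\theta$ is the hard value of~\cite{behjoo} for Brownian data, and $\Jad_\theta\le\cJ_\theta$. Both are nondecreasing in $\theta$.

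Let $P^0$ be Wiener measure with initial law $\mu_0$, and let $R$ be its endpoint law. For $p\in(1,\infty]$ the R\'enyi divergence is
\[
D_p(\mu\|\rho):=q\log\|d\mu/d\rho\|_{L^p(\rho)},\qquad \tfrac1p+\tfrac1q=1,
\]
and it is infinite unless $\mu\ll\rho$. H\"older's inequality gives
\begin{equation}
\label{eq:sets}
\mu(B)^q\le e^{D_p(\mu\|\rho)}\rho(B)\quad\text{for every Borel set }B.
\end{equation}
The value of the \emph{R\'enyi projection} is
\[
\cR_p(\mu_0,\mu_1):=\inf_{\pi\in\Pi(\mu_0,\mu_1)}D_p(\pi\|R),
\]
where $\Pi$ denotes the set of couplings. In particular $\cR_p(\delta_0,\mu_1)=D_p(\mu_1\|\gamma)$.

We use three standard consequences of Girsanov's theorem, obtained by stopping when $K_t$ reaches $n$ and letting $n\to\infty$; see~\cite[Ch.~7]{liptser} and~\cite{follmer,lehec}. Put $M:=\int_0^1u_t\cdot dW_t$. First,
\begin{equation}
\label{eq:girsanov}
\EE\bigl[e^{-M-K}F(X)\bigr]\le\EE^{P^0}F\qquad(F\ge0).
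\end{equation}
Second, $\KL(\Law(X)\|P^0)\le\EE K$, and for $t<t'$
\begin{multline}
\label{eq:entropy}
\KL\bigl(\Law(X_{t'}|\cF_t)\,\big\|\,\cN(X_t,(t'-t)I_d)\bigr)\\
\le\EE[K_{t'}-K_t\,|\,\cF_t].
\end{multline}
Third, for a Markov control the density of $\Law(X)$ with respect to $P^0$ is $\one_{\{K<\infty\}}\exp(\int u\cdot dX-K)$. At each time this factors into a functional of the past and one of the future, so $X$ is a Markov process. We also record that, by Cauchy--Schwarz,
\begin{equation}
\label{eq:modulus}
\EE\|X_1-X_t\|\le\sqrt{1-t}\,\bigl(\sqrt d+\sqrt{2\EE K}\bigr).
\end{equation}

Let $\cG:=\{g\in L^\infty(\RR^d):0\le g\le1\}$, which is compact and metrisable in the weak-$*$ topology. For $g\in\cG\setminus\{0\}$ define
\begin{equation}
\label{eq:feedback}
u^g(t,x):=\frac1{1-\theta}\nabla\log H_{1-t}g(x).
\end{equation}
This is the Cole--Hopf feedback of~\cite{behjoo} for the terminal multiplier $-(1-\theta)^{-1}\log g$, which we allow to take the value $+\infty$.

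\begin{lemma}[Cost of confinement]
\label{lem:confine}
(i) If a control has $\EE e^{\theta K}<\infty$ and $X_1\in A$ almost surely, then for $t<1$
\[
\EE[e^{\theta K}|\cF_t]\ge\bigl(H_{1-t}\one_A(X_t)\bigr)^{-\beta}.
\]
(ii) From $X_0=0$, the feedback $u^g$ has a strong solution on $[0,1]$, and $\EE e^{\theta K}\le\langle g,\gamma\rangle^{-\beta}$. Its terminal law $\mu^g$ is weakly continuous in $g\in\cG\setminus\{0\}$. If $g=\one_F$ with $F$ closed, then $\mu^g(F)=1$.
\end{lemma}

\begin{proof}
For bounded $g\ge0$, $g\ne0$, put $\psi:=H_{1-t}g$ and $Z_t:=e^{\theta K_t}\psi(t,X_t)^{-\beta}$. For $t<1$, It\^o's formula gives
\[
\frac{dZ_t}{Z_t}=\frac\theta2\Bigl\|u_t-\frac{\nabla\log\psi}{1-\theta}\Bigr\|^2dt-\beta\,\nabla\log\psi\cdot dW_t .
\]

(i) Take $g=\one_A+\delta$ with $\delta>0$. Then $Z\le\delta^{-\beta}e^{\theta K}$, so $Z$ is a true submartingale. Since $\Law(X)\ll P^0$, martingale convergence under $P^0$ gives $\psi(t,X_t)\to g(X_1)\ge1$. Hence $\EE[e^{\theta K}|\cF_t]\ge Z_t\ge\psi(t,X_t)^{-\beta}$. Let $\delta\downarrow0$.

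(ii) The drift is smooth for $t<1$, so a strong solution exists up to a lifetime $\zeta\le1$. There $Z$ is a positive local martingale and $Z_t\ge e^{\theta K_t}$. Fatou's lemma gives $\EE e^{\theta K_\zeta}\le Z_0=\langle g,\gamma\rangle^{-\beta}$. Finite energy excludes explosion, so $\zeta=1$ and $X_1$ exists.

If $g=\one_F$ and $X_1\notin F$, then $\psi(t,X_t)\to0$ and $Z_t\to\infty$. For a positive supermartingale this event is null.

If $g_n\to g\neq0$ in $\cG$, then $u^{g_n}\to u^g$ locally uniformly on $[0,1)\times\RR^d$. The solutions driven by one $W$ therefore converge almost surely at each $t<1$. Their expected energies are bounded, so \eqref{eq:modulus} gives convergence in probability at $t=1$.
\end{proof}

\section{Three R\'enyi bounds}
\label{sec:bounds}

The results of this section hold in every dimension.

\subsection{What every control must pay}

\begin{proposition}[Necessary order]
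\label{prop:lower}
For all $\theta\in(0,1)$ and all marginals,
\[
\Jad_\theta(\mu_0\to\mu_1)\ge\frac{\cR_{p_1}(\mu_0,\mu_1)}{1+\sqrt\theta}.
\]
\end{proposition}

\begin{proof}
Let $r:=p_1-1=\theta/(1+2s)$, and let $q$ be conjugate to $p_1$. H\"older's inequality and \eqref{eq:girsanov} give, for $F\ge0$,
\[
\EE F(X_0,X_1)\le\|F\|_{L^q(R)}\bigl(\EE e^{r(M+K)}\bigr)^{1/p_1}.
\]
By duality, the endpoint law $\pi$ satisfies $rD_{p_1}(\pi\|R)\le\log\EE e^{r(M+K)}$. Now
\[
e^{r(M+K)}=\bigl(e^{sM-s^2K}\bigr)^{r/s}\bigl(e^{\theta K}\bigr)^{1-r/s},
\]
and $\EE e^{sM-s^2K}\le1$. A second use of H\"older's inequality gives $rD_{p_1}(\pi\|R)\le(1-r/s)\log\EE e^{\theta K}$. Finally, $(1-r/s)/r=(1+s)/\theta$.
\end{proof}

\subsection{The risk of the classical bridge}

For $p\in(1,\infty]$, with $1/(p-1):=0$ at $p=\infty$, set
\begin{equation}
\label{eq:h}
h(b):=b+\frac\theta b+\frac\theta{p-1},\qquad 0<b\le s .
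\end{equation}
This function decreases from $\infty$ to $2s+\theta/(p-1)$. Hence $h(b)=1$ has a root $b_*\in(0,s]$ if and only if
\begin{equation}
\label{eq:region}
\theta\le\tfrac14\quad\text{and}\quad p\ge p_3 .
\end{equation}
At $p=p_3$ the root is $\sqrt\theta$. At $p=\infty$ it is $\frac12(1-\sqrt{1-4\theta})$.

\begin{proposition}[Sufficient order for Markov feedback]
\label{prop:classical}
Assume \eqref{eq:region}. If $\pi\in\Pi(\mu_0,\mu_1)$ has the Schr\"odinger form $d\pi/dR=a(x)g(y)$, then
\[
\cJ_\theta(\mu_0\to\mu_1)\le\frac{D_p(\pi\|R)}{1-b_*}.
\]
In particular, $\cJ_\theta(\delta_0\to\mu_1)\le D_{p_3}(\mu_1\|\gamma)/(1-\sqrt\theta)$ for $\theta\le1/4$.
\end{proposition}

\begin{proof}
Let $L:=a(X_0)g(X_1)$. The measure $L\cdot P^0$ is the classical bridge. It is generated by the Markov drift $\nabla\log H_{1-t}g$, and under it $\log L=M+K$. Write $b=b_*$ and $r:=\theta/(b(1-b))$. The equation $h(b)=1$ says that $r+br/(p-1)=1$. Since
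\[
e^{\theta K}=\bigl(e^{-bM-b^2K}\bigr)^rL^{br},
\]
H\"older's inequality gives
\[
\EE e^{\theta K}\le\bigl(\EE L^{p-1}\bigr)^{br/(p-1)}=e^{brD_p(\pi\|R)},
\]
with the essential supremum of $L$ used if $p=\infty$. Now $br=\theta/(1-b)$.
\end{proof}

\subsection{A random multiplier meets the target exactly}

The fixed point of~\cite{behjoo} seeks one multiplier whose terminal law is $\mu_1$. We seek instead a distribution of multipliers whose terminal laws average to $\mu_1$. This is a convex problem.

\begin{proposition}[Sufficient order with randomisation]
\label{prop:lottery}
Let $\theta<1/2$ and $p\in(p_2,\infty]$; equivalently, let $\beta q<1$. Then for all marginals
\[
\Jad_\theta(\mu_0\to\mu_1)\le\frac{\cR_p(\mu_0,\mu_1)}{1-\theta}+\frac1\theta\log\frac1{1-\beta q}.
\]
It suffices to use controls that draw $g\in\cG$ at time zero, with a law depending on $X_0$, and then apply $u^g(t,X_t-X_0)$.
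\end{proposition}

\begin{proof}
\emph{Step 1: a compact convex set.} Suppose first that $\mu_0=\delta_0$ and $D:=D_p(\mu_1\|\gamma)<\infty$. Put $C:=e^{\beta D}/(1-\beta q)$. Let $\mathcal M_C$ be the set of probability measures $\eta$ on $\cG$ with
\[
\int\langle g,\gamma\rangle^{-\beta}\,\eta(dg)\le C .
\]
The integrand is lower semicontinuous, so $\mathcal M_C$ is compact and convex. None of its members charges $g=0$. By Lemma~\ref{lem:confine}(ii), the affine map $\eta\mapsto\mu^\eta:=\int\mu^g\,\eta(dg)$ is weakly continuous on $\mathcal M_C$. Drawing $g\sim\eta$ gives a control with terminal law $\mu^\eta$ and $\EE e^{\theta K}\le C$.

We must show that $\mu_1=\mu^\eta$ for some $\eta\in\mathcal M_C$. By Hahn--Banach separation it is enough to find, for each bounded continuous $\lambda$, some $\eta\in\mathcal M_C$ with $\langle\lambda,\mu^\eta\rangle\le\langle\lambda,\mu_1\rangle$.

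\emph{Step 2: a random sublevel set.} Sample $Y\sim\mu_1$, and let $\eta$ be the law of the indicator of the closed set $\{\lambda\le\lambda(Y)\}$. Put $F(y):=\gamma(\lambda\le\lambda(y))$. Then $\gamma(F\le r)\le r$, so \eqref{eq:sets} gives $\mu_1(F\le r)\le(e^Dr)^{1/q}$. Thus $F(Y)$ stochastically dominates $e^{-D}U^q$, with $U$ uniform on $[0,1]$, and
\[
\EE F(Y)^{-\beta}\le e^{\beta D}\,\EE U^{-\beta q}=C .
\]
Hence $\eta\in\mathcal M_C$. By Lemma~\ref{lem:confine}(ii) the resulting control has $\lambda(X_1)\le\lambda(Y)$ almost surely. Taking expectations gives the required inequality.

\emph{Step 3: general initial law.} Let $\pi=\mu_0(dx)\pi_x(dy)$ be a coupling with finite divergence, and put $D(x):=D_p(\pi_x\|\cN(x,I_d))$. Apply Steps 1 and 2 to $\pi_x$ translated by $-x$. The set of triples $(\mu,C,\eta)$ with $C<\infty$, $\eta\in\mathcal M_C$ and $\mu^\eta=\mu$ is closed, by the arguments of Step 1. The Jankov--von Neumann theorem therefore provides a $\mu_0$-measurable choice $x\mapsto\eta_x$. The resulting control has endpoint law $\pi$, and
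\[
(1-\beta q)\,\EE e^{\theta K}\le\int e^{\beta D(x)}\mu_0(dx)\le e^{\beta D_p(\pi\|R)} .
\]
The last step is Jensen's inequality, since $\beta<p-1$. Take logarithms and minimise over $\pi$.
\end{proof}

The coefficient $1/(1-\theta)$ is optimal. Indeed, the conditioned law $\gamma(\cdot\,|A)$ has $D_p=\log(1/\gamma(A))$ for all $p$. Lemma~\ref{lem:confine}(i) and Proposition~\ref{prop:lottery} then give, for $\theta<1/2$ and $\gamma(A)>0$,
\[
0\le\Jad_\theta\bigl(\delta_0\to\gamma(\cdot|A)\bigr)-\frac{\log(1/\gamma(A))}{1-\theta}\le\frac1\theta\log\frac{1-\theta}{1-2\theta}.
\]

\section{None of the orders can be improved}
\label{sec:sharp}

In this section $d=1$. Each order needs its own family of targets.

\subsection{No higher order is necessary}

\begin{proposition}[Sharpness of $p_1$]
\label{prop:p1}
Let $\mu_0=\delta_0$ and $\theta\in(0,1)$. For each $p>p_1$, the divergence $D_p(\mu_1\|\gamma)$ is unbounded on the set of targets with $\cJ_\theta\le2/\theta$. Along a suitable sequence of targets, $D_{p_1}\to\infty$ and $\cJ_\theta/D_{p_1}\to1/(1+\sqrt\theta)$.
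\end{proposition}

\begin{proof}
We push the particle only while it stays ahead of a fast front. Let $v$ be large, $a:=sv$, $c:=v+a$ and $y\in(0,1]$. Put $Y_t:=X_t-ct+y$ and use the bounded Markov control $u_t=v\one_{\{Y_t>0\}}$. The drift of $Y$ is $-a$ above zero and $-c$ below. Define
\[
F(z):=\begin{cases}e^{az},&z\ge0,\\ 1-\frac a{2c}+\frac a{2c}e^{2cz},&z<0.\end{cases}
\]
This function is $C^1$, piecewise $C^2$, and at least $1/2$. Since $\theta v^2=a^2$, the process $e^{\theta K_t}F(Y_t)$ is a local martingale. Therefore $\EE e^{\theta K}\le2e^{ay}$.

Let $\mu_1$ be the terminal law, $B:=(c-y,\infty)$, and $\phi$ the standard normal density. Then $\mu_1(B)$ is at least the probability that $Y$ stays positive, which equals
\[
\int_0^\infty e^{-a(z-y)-a^2/2}\bigl[\phi(z-y)-\phi(z+y)\bigr]dz .
\]
For $z\le1$ the bracket is at least $2\phi(2)zy$. So for $a\ge1$ we have $\mu_1(B)\ge c_0\,ya^{-2}e^{ay-a^2/2}$ with an absolute constant $c_0>0$. Also $\gamma(B)\le e^{cy-c^2/2}$. By \eqref{eq:sets},
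\[
D_p(\mu_1\|\gamma)\ge\tfrac12(c^2-qa^2)+(qa-c)y-O\bigl(\log(a/y)\bigr).
\]

The exponent conjugate to $p_1$ is exactly $c^2/a^2$. For $p>p_1$ take $y=1/a$. Then $\cJ_\theta\le(1+\log2)/\theta$, while $D_p\to\infty$ as $v\to\infty$. For $p=p_1$ take $y=1$. Then $\cJ_\theta\le v/s+O(1)$ and $D_{p_1}\ge(1+s)v/s-O(\log v)$. Proposition~\ref{prop:lower} bounds the ratio from the other side.
\end{proof}

\subsection{Markov feedback cannot plan ahead}

We encode a sequence of coin tosses in widely spaced binary digits of $X_1$. These digits are settled one after another as $t\uparrow1$. Between two of them, the noise erases whatever the current position says about later digits beyond what the earlier digits already say. A Markov feedback must therefore pay for each toss separately.

Let $c_x(\pm1):=e^{\pm x}/(2\cosh x)$ be the coin with bias parameter $x$. Fix $\varepsilon>0$, $b\in(0,1)$, and a stopping time $\tau\le n$ for the coordinates $\xi_1,\dots,\xi_n$ of $\{\pm1\}^n$. Let $\nu$ be the law under which the tosses are $c_\varepsilon$ up to and including time $\tau$, and fair afterwards. Define $\tilde\nu$ in the same way with $c_{(1-b)\varepsilon}$. Let $\ell$ be the density of $\nu$ with respect to the uniform law. Put
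\begin{equation}
\label{eq:chi}
\begin{split}
\chi&:=\theta e^{-\varepsilon}\KL(c_\varepsilon\|c_0)-\KL(c_{(1-b)\varepsilon}\|c_\varepsilon)\\
&=\tfrac12\varepsilon^2\bigl(\theta-b^2+O(\varepsilon)\bigr).
\end{split}
\end{equation}

A \emph{$j$-cell} is an interval $[i2^{-j},(i+1)2^{-j})$ with $i\in\mathbb Z$. Write $r_j(x):=(-1)^{\lfloor2^jx\rfloor}$ and $\xi^N:=(r_N,r_{2N},\dots,r_{nN})$.

\begin{lemma}[Digit lemma]
\label{lem:digit}
Let $I$ be a cell or $\RR$. Let $\varrho\ge0$ satisfy $z:=\int_I\varrho\in(0,\infty)$, and let $a_N\to1$. For each large $N$ consider a Markov control, with any initial law, whose terminal law gives every $nN$-cell in $I$ the same mass as $a_N\varrho(x)\ell(\xi^N(x))\,dx$. Then
\[
\liminf_{N\to\infty}\log\EE e^{\theta K}\ge\log z+\chi\,\EE_{\tilde\nu}\tau .
\]
The same holds along any subsequence of $N$.
\end{lemma}

\begin{proof}
Passing to a subsequence, we may assume that $\EE e^{\theta K}$ is bounded. Then $K$ is bounded in $L^2$, and the path laws have bounded entropy relative to $P^0$. In particular, events of vanishing $P^0$-probability have vanishing probability under the controls. We work in the natural filtration of $X$. All limits are as $N\to\infty$ with $n$ fixed.

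For $F$ on $\{\pm1\}^n$ write $\hat F:=\one_IF(\xi^N)$. Let $\Lambda:=d\tilde\nu/d\nu$ and $\Lambda_k:=\EE_\nu[\Lambda|\xi_1,\dots,\xi_k]$. Then
\begin{align}
\EE\hat F(X_1)&\to z\,\EE_\nu F,\label{eq:mix1}\\
\EE\bigl[B(X_1)\,(\hat\Lambda-\hat\Lambda_k)(X_1)\bigr]&\to0,\label{eq:mix2}
\end{align}
the latter uniformly over functions $|B|\le1$ that are constant on $((k+1)N-1)$-cells, for $k<n$. To see this, note that the integrands are constant on $nN$-cells, so we may integrate against $a_N\varrho\,\ell(\xi^N)dx$. On a $((k+1)N-1)$-cell, the first $k$ digits of $\xi^N$ are constant and the others are fair independent coins under Lebesgue measure. This proves both claims when $\varrho$ is a dyadic step function. The general case follows by $L^1$ approximation.

\emph{Step 1: quiet time windows.} Put $T_i:=1-4^{-i}$ and $m:=\lfloor\sqrt N\rfloor$. For $0\le k<n$, the range $[kN+m,(k+1)N-m]$ contains order $\sqrt N$ nonoverlapping integer intervals of length $2m$. Hence one of them, $[i_k,i_k+2m]$, satisfies
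\begin{equation}
\label{eq:quiet}
\EE[K_{t_k'}-K_{t_k}]\to0,\qquad t_k:=T_{i_k},\quad t_k':=T_{i_k+2m}.
\end{equation}
Set $t_n:=1$.

Under $P^0$, for $i\ge1$ and $j\ge0$, the chance that $X_{T_i}$ lies within $y$ of $2^{-j}\mathbb Z$ is $O(2^jy)$. The remaining increment is independent and has standard deviation $2^{-i}$. So $X_{T_i}$ and $X_1$ lie in different $j$-cells with $P^0$-probability $O(2^{j-i})$. Consequently, under the controls,
\begin{equation}
\label{eq:freeze}
\PP(X_{T_i},X_1\text{ share a $j$-cell})\to1\quad\text{if }i-j\to\infty .
\end{equation}

\emph{Step 2: later digits are not anticipated.} Put $f:=\hat\Lambda-\hat\Lambda_k$. We claim that
\begin{equation}
\label{eq:noplan}
\EE\bigl|\EE[f(X_1)|\cF_{t_k}]\bigr|\to0 .
\end{equation}
For $k=n$ we have $f=0$. Otherwise write $t=t_k$, $t'=t'_k$ and $j=i_k+m$. By the Markov property, the sign of the conditional expectation in \eqref{eq:noplan} is a function $\varsigma(X_t)$, and $\EE[f(X_1)|\cF_{t'}]$ is a bounded function $\Psi(X_{t'})$. The left side of \eqref{eq:noplan} is thus $\EE[\varsigma(X_t)\Psi(X_{t'})]$.

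Let $G(x,\cdot)$ be the density of $\cN(x,t'-t)$ averaged over $j$-cells. The averaging changes it by $O(2^{-j}/\sqrt{t'-t})=O(2^{-m})$ in $L^1$. By \eqref{eq:entropy}, \eqref{eq:quiet} and Pinsker's inequality, the law of $(X_t,X_{t'})$ is within $o(1)$, in total variation, of
\[
\Gamma(dx,dy):=\PP(X_t\in dx)\,G(x,y)\,dy .
\]
The function $B(y):=\EE_\Gamma[\varsigma(x)\,|\,y]$ is constant on $j$-cells, and $|B|\le1$. Passing to $\Gamma$ and back gives
\begin{align*}
\EE[\varsigma(X_t)\Psi(X_{t'})]&=\EE[B(X_{t'})\Psi(X_{t'})]+o(1)\\
&=\EE[B(X_{t'})f(X_1)]+o(1)\\
&=\EE[B(X_1)f(X_1)]+o(1),
\end{align*}
where the last line uses \eqref{eq:freeze}. Now \eqref{eq:mix2} proves \eqref{eq:noplan}.

\emph{Step 3: the price of one digit.} For $1\le k\le n$ let $\Delta_k:=K_{t_k}-K_{t_{k-1}}$. Since $\sqrt{t_k-t_{k-1}}\,2^{kN}\to\infty$, we have $H_{t_k-t_{k-1}}e^{\varepsilon r_{kN}}\to\cosh\varepsilon$ uniformly. Testing \eqref{eq:entropy} against $\varepsilon r_{kN}$ in the variational formula for KL gives
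\begin{multline}
\label{eq:price}
\EE[\Delta_k|\cF_{t_{k-1}}]\ge\varepsilon\,\EE[r_{kN}(X_{t_k})|\cF_{t_{k-1}}]\\-\log\cosh\varepsilon-o(1).
\end{multline}
The function $U:=\Lambda_{k-1}\one_{\{\tau\ge k\}}$ depends only on the first $k-1$ tosses, and $\Lambda_k\ge e^{-\varepsilon}U$. Therefore, up to errors $o(1)$,
\begin{align*}
\EE[\hat\Lambda(X_1)\Delta_k]&=\EE[\hat\Lambda_k(X_1)\Delta_k]\\
&\ge e^{-\varepsilon}\EE[\hat U(X_{t_{k-1}})\Delta_k]\\
&\ge e^{-\varepsilon}\EE\bigl[\hat U(X_1)\bigl(\varepsilon r_{kN}(X_1)-\log\cosh\varepsilon\bigr)\bigr]\\
&=e^{-\varepsilon}z\,\tilde\nu(\tau\ge k)\,\KL(c_\varepsilon\|c_0).
\end{align*}
The first line uses \eqref{eq:noplan} and the second uses \eqref{eq:freeze}. In both, a bounded error that vanishes in probability multiplies $\Delta_k$, which is bounded in $L^2$. The third line uses \eqref{eq:price} and \eqref{eq:freeze}, and the fourth uses \eqref{eq:mix1}.

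\emph{Step 4: change of measure.} Put $z_N:=\EE\hat\Lambda(X_1)$, so that $z_N\to z$. Jensen's inequality under the probability $z_N^{-1}\hat\Lambda(X_1)\,d\PP$ gives
\[
\log\EE e^{\theta K}\ge\log z_N+\frac1{z_N}\EE\bigl[\hat\Lambda(X_1)\bigl(\theta K-\log\hat\Lambda(X_1)\bigr)\bigr].
\]
Use $K\ge\sum_k\Delta_k$ and Step 3. By \eqref{eq:mix1} and the chain rule, the subtracted term tends to $\KL(\tilde\nu\|\nu)=\KL(c_{(1-b)\varepsilon}\|c_\varepsilon)\,\EE_{\tilde\nu}\tau$. The definition \eqref{eq:chi} now gives the claim.
\end{proof}

\begin{proposition}[Exact worst case for Markov feedback]
\label{prop:markov}
For $\theta\in(0,1)$, $p\in(1,\infty]$ and $D>0$,
\[
\sup_{D_p(\mu_1\|\gamma)\le D}\cJ_\theta(\delta_0\to\mu_1)=
\begin{cases}\dfrac D{1-b_*}&\text{under \eqref{eq:region}},\\[4pt]+\infty&\text{otherwise}.\end{cases}
\]
In the second case there is a single $\mu_1$, with an $L^p$ density supported in $[2,3]$, such that $\cJ_\theta(\mu_0\to\mu_1)=\infty$ for every $\mu_0$.
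\end{proposition}

\begin{proof}
The upper bound is Proposition~\ref{prop:classical}.

\emph{Step 1: choice of the stopping time.} For $b\in(0,s)$ define
\begin{equation}
\label{eq:omega}
\begin{split}
\omega(b)&:=\frac\theta{\theta-b^2}\Bigl(1-2b-\frac{b^2}{p-1}\Bigr)\\
&=1-b-\frac{b^2\,(h(b)-1)}{\theta-b^2}.
\end{split}
\end{equation}
Fix $w>\max\{\omega(b),0\}$ and $D'\in(0,D)$. We find $\varepsilon,n,\tau$ with
\begin{equation}
\label{eq:coins}
D_p(\nu\|\mathrm{unif})<D,\qquad\chi\,\EE_{\tilde\nu}\tau>\theta D'/w .
\end{equation}

On an infinite sequence of tosses put
\[
\ell_k:=\prod_{i\le k}2c_\varepsilon(\xi_i),\qquad\tilde\ell_k:=\prod_{i\le k}2c_{(1-b)\varepsilon}(\xi_i),
\]
and consider the random walk
\[
Y_k:=\log\ell_k+\frac1{p-1}\log\frac{\ell_k}{\tilde\ell_k}.
\]
Let $\sigma:=\min\{k:Y_k>D'\}$ and $\tau:=\sigma\wedge n$, so that $\ell=\ell_\tau$. The steps of $Y$ are $O(\varepsilon)$, so $Y_\tau\le D'+O(\varepsilon)$. For $p<\infty$ we have $\ell^p=\tilde\ell_\tau e^{(p-1)Y_\tau}$, and $\tilde\ell_\tau$ has mean one under the uniform law. For $p=\infty$ we have $\ell=e^{Y_\tau}$. The first part of \eqref{eq:coins} therefore holds for small $\varepsilon$, whatever $n$ is.

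For independent tosses $c_{(1-b)\varepsilon}$, the mean step of $Y$ is
\[
m_\varepsilon=\tfrac12\varepsilon^2\Bigl(1-2b-\frac{b^2}{p-1}+O(\varepsilon)\Bigr).
\]
By \eqref{eq:chi}, $\theta m_\varepsilon/\chi\to\omega(b)$. For small $\varepsilon$ we thus have $\chi>0$ and $\theta m_\varepsilon<w\chi$. Either $\sigma$ has infinite mean, or Wald's identity gives $D'<m_\varepsilon\EE\sigma$. In both cases $\chi\EE\sigma>\theta D'/w$. Monotone convergence gives the second part of \eqref{eq:coins} for large $n$.

\emph{Step 2: the supremum.} Let $\mu_1^N$ be the normalisation of $\ell(\xi^N)\gamma$. Under $\gamma$ the law of $\xi^N$ tends to the uniform law, so $D_p(\mu_1^N\|\gamma)<D$ for large $N$. Lemma~\ref{lem:digit} with $I=\RR$ and $z=1$ shows that the supremum is at least $D'/w$.

Under \eqref{eq:region}, every $b<b_*$ has $h(b)>1$, so \eqref{eq:omega} allows $w=1-b$. Let $b\uparrow b_*$ and $D'\uparrow D$. If \eqref{eq:region} fails, then $h(s)>1$, so $\omega(b)<0$ for $b$ near $s$. In that case $w>0$ is arbitrary.

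\emph{Step 3: one target.} Suppose \eqref{eq:region} fails. The cells $I_j:=[2+2^{-j},2+2^{1-j})$, $j\ge1$, partition $(2,3)$. For each $j$, choose coins satisfying \eqref{eq:coins} with $D=1$ and with $w$ so small that $\log|I_j|+\chi\EE_{\tilde\nu}\tau>j$. Call their density $\ell^{(j)}$.

Apply Lemma~\ref{lem:digit} with $\varrho=1$. It gives $N_j>j$ such that every Markov control with terminal density $\ell^{(j)}(\xi^{N_j})$ on $I_j$ has $\log\EE e^{\theta K}\ge j$. The function $\sum_j\one_{I_j}\ell^{(j)}(\xi^{N_j})$ is a probability density of $L^p$ norm at most $e$, and it has the required property.
\end{proof}

The upper bound used the classical bridge, which does not depend on $\theta$. So, over a R\'enyi ball, no choice of Markov feedbacks has a better worst-case risk than the risk-neutral one.

\subsection{Randomisation fails at the order $p_2$}

The last construction makes the particle miss a sequence of ever sparser sets. Each miss is rare, but it leaves the controller with the confinement cost of the next set. Put
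\[
n_1:=2,\qquad n_{j+1}:=n_j^2,\qquad\delta_j:=e^{-n_j}\quad(j\ge1).
\]

\begin{proposition}[Sharpness of $p_2$]
\label{prop:p2}
There are disjoint open sets $A_j\subset[0,1]$ with $|A_j|=\delta_j$ and the following property. Let $\theta\le1/2$. Let $\mu_1$ be carried by $[2,3]\cup\bigcup_jA_j$, and suppose that for some $c,C>0$
\begin{equation}
\label{eq:masses}
c\,\delta_j^\beta/j\le\mu_1(A_j)\le C\delta_j^\beta\qquad(j\ge1).
\end{equation}
Then $\Jad_\theta(\mu_0\to\mu_1)=\infty$ for every $\mu_0$. Some such $\mu_1$ has $D_{p_2}(\mu_1\|\gamma)<\infty$.
\end{proposition}

\begin{proof}
\emph{Step 1: the sets.} Each $A_j$ will be a finite union of intervals. Suppose $A_{<j}:=[2,3]\cup A_1\cup\dots\cup A_{j-1}$ has been built. Since $\sum_i\delta_i<1/4$, there is $\rho_j>0$ such that the $2\rho_j$-neighbourhood of $A_{<j}$ covers less than a third of $[0,1]$. With $t_0:=0$, choose $t_j\in(t_{j-1},1)$ such that
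\begin{equation}
\label{eq:tj}
\sqrt{1-t_j}\le\rho_j\delta_{j+1}.
\end{equation}

Cut $[0,1]$ into $2N$ equal intervals. For large $N$, at least $N$ of them miss that neighbourhood. Place an open interval of length $\delta_j/N$ in each of $N$ such intervals, and call the union $A_j$. Comparison with an upper Riemann sum of the heat kernel shows that, for $N$ large enough,
\begin{equation}
\label{eq:flat}
H_{1-t_j}\one_{A_j}\le3\delta_j\quad\text{on }\RR .
\end{equation}
By the semigroup property, the same bound holds at all times earlier than $t_j$.

\emph{Step 2: the cost of a miss.} Suppose a control reaches $\mu_1$ with $\EE e^{\theta K}<\infty$. Let
\[
E_j:=\{\operatorname{dist}(X_{t_j},A_{<j})\ge\rho_j\}.
\]
The events $E_j$ and $\{X_1\in A_j\}$ can differ only if $|X_1-X_{t_j}|\ge\rho_j$ or $X_1\in\bigcup_{i>j}A_i$. By \eqref{eq:modulus}, \eqref{eq:masses} and \eqref{eq:tj},
\begin{equation}
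\label{eq:symdiff}
\PP\bigl(E_j\,\triangle\,\{X_1\in A_j\}\bigr)=O(\delta_{j+1}^\beta).
\end{equation}
In particular $\PP(E_j)\ge\mu_1(A_j)/2$ for large $j$.

Let $S:=[2,3]\cup\bigcup_iA_i$. On $E_j$, \eqref{eq:tj} and \eqref{eq:flat} give
\[
H_{1-t_j}\one_S(X_{t_j})\le\delta_{j+1}+3\sum_{i\ge j}\delta_i\le4\delta_j .
\]
For large $j$, apply Lemma~\ref{lem:confine}(i) with the slightly smaller parameter $\theta_j:=\theta-1/n_j$. Its exponent $\beta_j:=\theta_j/(1-\theta_j)$ lies in $[\beta-4/n_j,1]$. Hence
\begin{equation}
\label{eq:miss}
\EE[e^{\theta_jK};E_j]\ge\PP(E_j)(4\delta_j)^{-\beta_j}\ge\frac{c\,e^{-4}}{8j}.
\end{equation}

\emph{Step 3: the costs add up.} By H\"older's inequality and \eqref{eq:symdiff},
\[
\EE[e^{\theta_jK};E_j,\,X_1\notin A_j]
=O\bigl(\delta_{j+1}^{\beta/(\theta n_j)}\bigr)=O(\delta_j),
\]
because $\beta\ge\theta$ and $n_{j+1}=n_j^2$. With \eqref{eq:miss}, this gives
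\[
\EE[e^{\theta K};X_1\in A_j]\ge\frac{c\,e^{-4}}{8j}-O(\delta_j).
\]
The sets $A_j$ are disjoint, so summing over $j$ contradicts $\EE e^{\theta K}<\infty$.

Finally, take a density proportional to $\sum_jj^{-1}\delta_j^{\beta-1}\one_{A_j}$. It satisfies \eqref{eq:masses}. If $\theta=1/2$ it is bounded. If $\theta<1/2$ then $p_2=1/(1-\beta)$, so the integral of its $p_2$-th power is a multiple of $\sum_jj^{-p_2}<\infty$. Its support is compact, so $D_{p_2}(\mu_1\|\gamma)<\infty$.
\end{proof}

\section{Bounded targets: two breakdown points}
\label{sec:bounded}

\begin{proposition}[The thresholds $1/4$ and $1/2$]
\label{prop:thresholds}
(i) Let $\mu_0,\mu_1$ have compact supports in $\RR^d$, and let $\mu_1$ have a bounded Lebesgue density. Then $\cJ_\theta<\infty$ for $\theta\le1/4$, and $\Jad_\theta<\infty$ for $\theta<1/2$.

(ii) There is an open set $A\subset[0,3]$ whose uniform law $\mu_1$ satisfies, for every compactly supported $\mu_0$ on $\RR$,
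\begin{align*}
\cJ_\theta(\mu_0\to\mu_1)<\infty&\iff\theta\le\tfrac14,\\
\Jad_\theta(\mu_0\to\mu_1)<\infty&\iff\theta<\tfrac12 .
\end{align*}
\end{proposition}

\begin{proof}
(i) On the product of the supports, the heat kernel $k$ is continuous and lies between two positive constants. By Beurling's theorem~\cite{beurling}, some coupling has the form $\pi=a(x)a'(y)k(x,y)\,\mu_0(dx)\mu_1(dy)$. The marginal equations and the lower bound on $k$ show that $a$ and $a'$ are bounded. Thus $d\pi/dR$ is bounded and of Schr\"odinger form. Apply Propositions~\ref{prop:classical} and~\ref{prop:lottery} with $p=\infty$.

(ii) Let $A':=\bigcup_jA_j$, with the sets of Proposition~\ref{prop:p2}, and put $a:=|A'|+1/3$. Repeat Step 3 in the proof of Proposition~\ref{prop:markov} with $p=\infty$ and $\varrho=1/(3a)$, using on $I_j$ a risk parameter $\vartheta_j$, where $\vartheta_j\downarrow1/4$ strictly. The densities obtained satisfy $\ell^{(j)}\le e<3$.

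Lemma~\ref{lem:digit} prescribes only the masses of the finest cells of $I_j$. In each such cell, choose an open interval of relative length $\ell^{(j)}(\xi^{N_j})/3$. The union $A''$ of these intervals has measure $1/3$. The uniform law on $A:=A'\cup A''$ has the prescribed masses in every $I_j$. So each Markov control that reaches it has $\log\EE e^{\vartheta_jK}\ge j$ for all $j$, and $\cJ_\theta=\infty$ for $\theta>1/4$.

The same law satisfies \eqref{eq:masses} with $\beta=1$, so $\Jad_\theta=\infty$ for $\theta\ge1/2$. Part (i) gives the remaining implications.
\end{proof}

\begin{remark}[Memory can replace the lottery]
In part (i) no external randomness is needed. Fix a finite $p>p_2$ and apply no control on $[0,\varepsilon]$, with $p\varepsilon<1$. The Brownian bridge on this interval is independent of $X_\varepsilon$ and supplies the random draw. On $[\varepsilon,1]$ the product coupling has finite divergence of order $p$, so Proposition~\ref{prop:lottery} applies after Brownian scaling. The infinite gap for $\theta\in(1/4,1/2)$ is therefore also a gap between state feedback and path-dependent feedback.
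\end{remark}

\begin{remark}[The fixed-point value does not see the breakdown]
Let $\mu_0=\delta_0$, and suppose a $\mu_1$-integrable multiplier $\lambda^*$ exists in the sense of~\cite{behjoo}. With $g=e^{-(1-\theta)\lambda^*}$, the Cole--Hopf formula gives
\[
(1-\theta)J_\theta=\langle\log g,\mu_1\rangle-\log\langle g,\gamma\rangle\le\KL(\mu_1\|\gamma).
\]
For the target of Proposition~\ref{prop:thresholds}(ii) the right side is finite. The corresponding feedback is Markov, so its actual risk is infinite for $\theta>1/4$.
\end{remark}

\begin{remark}[No KL form at any $\theta$]
For a point-mass start, Proposition~\ref{prop:lower} removes the small-$\theta$ restriction from the hard-value obstruction of~\cite{behjoo}. Suppose either value equals $c\KL(\mu_1\|\rho)+C$ for all $\mu_1$, with $c>0$ and a probability measure $\rho$. Taking $\mu_1=\gamma$ shows that $\gamma\ll\rho$. On a set of positive $\gamma$-measure where $d\gamma/d\rho$ is bounded, choose $d\mu_1/d\gamma$ in $L\log L$ but not in $L^{p_1}$. The KL term is then finite and the value is infinite.
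\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For a Brownian reference, the single KL criterion of the classical bridge splits under risk sensitivity into three sharp R\'enyi criteria: one necessary, one sufficient with a random multiplier, and one sufficient for Markov feedback. For bounded densities with compact supports, one random draw at time zero doubles the range of risk parameters for which finite risk is guaranteed.

Between the necessary and the sufficient orders, our results do not decide finiteness for an individual target. The targets with infinite value oscillate on infinitely many scales, and we do not know how the thresholds move under H\"older regularity. The law of the random multiplier is obtained by separation, so computing it also remains open.

\begin{thebibliography}{99}
\bibitem{leonard} C.~L\'eonard, ``A survey of the Schr\"odinger problem and some of its connections with optimal transport,'' \emph{Discrete Contin. Dyn. Syst.}, vol.~34, pp.~1533--1574, 2014.
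\bibitem{behjoo} H.~Behjoo, ``The risk-sensitive Schr\"odinger bridge is not a KL projection,'' arXiv:2609.27250, 2026.
\bibitem{jacobson} D.~H. Jacobson, ``Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games,'' \emph{IEEE Trans. Autom. Control}, vol.~18, pp.~124--131, 1973.
\bibitem{whittle} P.~Whittle, \emph{Risk-Sensitive Optimal Control}. Wiley, 1990.
\bibitem{ito} K.~Ito and K.~Kashima, ``Risk-sensitive control as inference with R\'enyi divergence,'' in \emph{Adv. Neural Inf. Process. Syst.}, vol.~37, 2024.
\bibitem{kataoka} S.~Kataoka, K.~Teranishi, and Y.~Fujisaki, ``Equivalence between continuous-time risk-sensitive control and R\'enyi divergence minimization,'' arXiv:2609.07045, 2026.
\bibitem{cherian} C.~B. Cherian, Y.~Isik, and A.~Halder, ``Linear exponential quadratic Gaussian covariance steering,'' arXiv:2609.12463, 2026.
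\bibitem{kazamaki} N.~Kazamaki, \emph{Continuous Exponential Martingales and BMO}, Lecture Notes in Math., vol.~1579. Springer, 1994.
\bibitem{grig} B.~Grigelionis and V.~Mackevi\v{c}ius, ``The finiteness of moments of a stochastic exponential,'' \emph{Statist. Probab. Lett.}, vol.~64, pp.~243--248, 2003.
\bibitem{altman} E.~Altman, \emph{Constrained Markov Decision Processes}. Chapman \& Hall/CRC, 1999.
\bibitem{strassen} V.~Strassen, ``The existence of probability measures with given marginals,'' \emph{Ann. Math. Statist.}, vol.~36, pp.~423--439, 1965.
\bibitem{gyongy} I.~Gy\"ongy, ``Mimicking the one-dimensional marginal distributions of processes having an It\^o differential,'' \emph{Probab. Theory Related Fields}, vol.~71, pp.~501--516, 1986.
\bibitem{liptser} R.~S. Liptser and A.~N. Shiryaev, \emph{Statistics of Random Processes I}, 2nd ed. Springer, 2001.
\bibitem{follmer} H.~F\"ollmer, ``Random fields and diffusion processes,'' in \emph{\'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XV--XVII}, Lecture Notes in Math., vol.~1362. Springer, 1988, pp.~101--203.
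\bibitem{lehec} J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, pp.~885--899, 2013.
\bibitem{beurling} A.~Beurling, ``An automorphism of product measures,'' \emph{Ann. of Math.}, vol.~72, pp.~189--200, 1960.
\end{thebibliography}

\end{document}
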